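# Limits of Single-Trajectory Estimates of Performance Sensitivity of a Large Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract**—The performance sensitivity of a $d$-dimensional linear system driven by standard white noise is to be estimated from one stationary trajectory of length $T=d^\alpha$. The system matrix $A$ is unknown, except that $\|A-I\|\le\gamma$ for a fixed $\gamma\in(0,1)$. For $1-1/m<\alpha<1-1/(m+1)$, the minimax absolute error is shown to converge, as $d\to\infty$, to a positive constant given by a polynomial approximation problem of degree $m$. Thus no exponent $\alpha<1$ permits uniformly consistent estimation. If the observer may also move the parameter by at most $\Delta\theta$, then for $0<\alpha<1$ uniform consistency is possible if and only if $T(\Delta\theta)^2\to\infty$. This is the convergence condition of the crude Monte Carlo estimate. An example is given in which the limiting errors have a closed form.

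## I. INTRODUCTION

Let the state $x\in R^d$ of a system with parameter $\theta$ obey

$$dx=(-Ax+\theta v)\,dt+dw,\tag{1}$$

where $w$ is a standard Wiener process and $v$ is a known unit vector. Assume that $\|A-I\|\le\gamma$ in the operator norm, with $0<\gamma<1$ fixed. The relaxation time is then bounded independently of $d$. The performance $J(\theta)$ is the steady-state mean of $v^\top x$, and its sensitivity is

$$S=\frac{\partial J}{\partial\theta}=v^\top A^{-1}v.\tag{2}$$

The quadratic performance function $\frac12(v^\top x+1)^2$ has the same sensitivity at $\theta=0$.

Cao [1] compared three estimates of such a derivative. Estimate 1 averages the sample derivative along one trajectory. Estimate 2 is a difference quotient of two runs with the same noise. Estimate 3 uses two independent runs and needs $T(\Delta\theta)^2\to\infty$. Cao concluded that a single trajectory carries information about sensitivity, so that an operating system need not be disturbed. However, estimate 1 uses the linearized dynamics, here the matrix $A$, and estimate 2 requires repeatable noise. Later developments such as [2], [3] also assume that the dynamics can be simulated.

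The purpose of this paper is to determine how much the trajectory itself reveals when $A$ is unknown. If $A$ is symmetric, the fluctuation-dissipation theorem [4] gives $S=2E(v^\top x)^2$ at $\theta=0$, and the dimension plays no role. Without symmetry the answer is different. For $T=d^\alpha$, the least achievable error tends to a positive constant on each of the intervals

$$\alpha\in(0,\tfrac12),\quad(\tfrac12,\tfrac23),\quad(\tfrac23,\tfrac34),\ \ldots$$

The constants are defined in Section II, and the limit is proved in Section III. It follows that, for $0<\alpha<1$, the condition found in [1] for estimate 3 is necessary for *every* feedback experiment and every estimate. Section IV computes the limits exactly for a class of systems whose output has the law of the scalar example in [1].

Estimating a response from unperturbed data goes back to Leith [5], whose formula inverts the covariance matrix; see [6] for a recent nonlinear method. Lower bounds for learning the drift matrix are given in [7], but they do not apply to the single number (2). The closest work is that of Kong and Valiant [8]. For the noise variance in regression with an unknown, well-conditioned covariance, they obtained sample sizes with exponent $1-\Theta(1/\log(1/\epsilon))$ in $d$ for accuracy $\epsilon$, together with lower bounds. A related threshold for empirical Bayes regression appears in [9].

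Our upper bound adapts the polynomial method of [8]. The duality between moment matching and approximation is also classical [10], [11]. The new parts are the lower bound for a continuously observed dynamic system, with exact exponents and exact limiting risk, and the systems that make this risk positive. The main tool, Lemma 3, is proved by an integration by parts in the spirit of the mean field equations of [12].

## II. ESTIMATES BASED ON ONE TRAJECTORY

A *system* is a pair $(A,v)$, of any finite dimension, with $A=I+X$, $\|X\|\le\gamma$, and $|v|=1$. An *estimate* $\hat S$ is a measurable function of $v$ and of the stationary trajectory $\{x(t):0\le t\le T\}$ at $\theta=0$. Define

$$R(d,T)=\inf_{\hat S}\ \sup_{(A,v)}E|\hat S-S|,$$

where the supremum is over systems of dimension $d$.

Let $\Sigma$ be the stationary covariance and $C(t)=E\,x(s+t)x(s)^\top$. Then $C(-t)=C(t)^\top$, and for $t\ge0$,

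$$C(t)=e^{-At}\Sigma=\int_0^\infty e^{-(t+2s)}e^{-(t+s)X}e^{-sX^\top}ds.\tag{3}$$

In particular,

$$\frac{I}{2(1+\gamma)}\le\Sigma\le\frac{I}{2(1-\gamma)},\qquad\|C(t)\|\le\frac{e^{-(1-\gamma)|t|}}{2(1-\gamma)}.\tag{4}$$

The spectral density is $\Phi(\omega)=(A+i\omega)^{-1}(A^\top-i\omega)^{-1}$.

**Definition:** A *correlation polynomial* of degree at most $m$ is a finite linear combination of $1$ and of products

$$v^\top C(t_1)\cdots C(t_k)v,\qquad k\le m.\tag{5}$$

Its coefficients and lags do not depend on the system or on its dimension. Put

$$\epsilon_m=\inf_P\ \sup_{(A,v)}|S-P|,\tag{6}$$

where $P$ ranges over these polynomials and $(A,v)$ over systems of all dimensions.

Let $\mathcal P_m$ be the span of $I$ and the matrix functions $C(t_1)\cdots C(t_k)$, $k\le m$, closed under convergence in operator norm, uniformly over all systems. In (6) we may take $P=v^\top Mv$ with any $M\in\mathcal P_m$. Differentiating $e^tC(t)$ at $0+$ shows that $\mathcal P_1$ contains the *generators*

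$$X^j\Sigma,\qquad\Sigma(X^\top)^j,\qquad0\le j\le q,\tag{7}$$

for every $q$. It also contains $A^{-1}\Sigma=\int_0^\infty C(t)dt$. With $c=2(1-\gamma^2)$, it follows that $A^{-1}[I-(I-c\Sigma)^m]\in\mathcal P_m$. Since $\|I-c\Sigma\|\le\gamma$ by (4),

$$\epsilon_m\le\gamma^m/(1-\gamma).\tag{8}$$

Call two systems *$(m,q)$-matched* if they give the same value to $v^\top G_1\cdots G_kv$ for all $k\le m$ and all choices of generators $G_i$ from (7).

**Lemma 1:** For all $m,q$ and $\kappa>0$, there are $(m,q)$-matched systems with $S-S'\ge2\epsilon_m-\kappa$.

*Proof:* Let $z$ be the vector of the finitely many products to be matched. The set $\mathcal K$ of attainable pairs $(z,S)$ is bounded. It is convex, because the system $(A\oplus A',\sqrt p\,v\oplus\sqrt{1-p}\,v')$ realizes a convex combination.

The function $f(u)=\sup\{s:(u,s)\in\mathcal K-\mathcal K\}$ is concave on a symmetric convex set, so it has a supergradient $b$ at $0$. Hence $S-S'\le f(0)+b^\top(z-z')$ for any two systems. Thus $S-b^\top z$ stays within $f(0)/2$ of a constant, and $\epsilon_m\le f(0)/2$. ∎

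## III. ACCURACY OF SENSITIVITY ESTIMATES

Constants in this section do not depend on $d$, $T$, or the system.

### A. Estimation of Correlation Polynomials

**Lemma 2:** Let $T=d^\alpha$ with $\alpha>1-1/m$. Each correlation polynomial of degree at most $m$ has an estimate whose error tends to zero in probability as $d\to\infty$, uniformly over systems of dimension $d$.

*Proof:* It suffices to treat (5). Choose $k$ segments of the trajectory, each of length proportional to $T$, separated by gaps $g=\log^2d$. The mutual information across a gap is

$$-\tfrac12\log\det\big(I-\Sigma^{-1/2}e^{-Ag}\Sigma e^{-A^\top g}\Sigma^{-1/2}\big)=O(de^{-2(1-\gamma)g})=o(1).$$

By the Markov property and Pinsker's inequality, we may therefore treat the segments as independent.

Let $\hat C_i$ be the time average of $x(s+t_i)x(s)^\top$ within segment $i$. It is unbiased for $C(t_i)$. The Gaussian fourth moment formula and (4) give, for fixed vectors $a,b$,

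$$\operatorname{var}(a^\top\hat C_ib)\le K|a|^2|b|^2/T.$$

Summing over an orthonormal basis of vectors $a$ gives $E|\hat C_ib|^2\le K(1+d/T)|b|^2$, after enlarging $K$. The error of $v^\top\hat C_1\cdots\hat C_kv$ is

$$\sum_iv^\top C(t_1)\cdots C(t_{i-1})\,[\hat C_i-C(t_i)]\,\hat C_{i+1}\cdots\hat C_kv.$$

By independence, its second moment is $O(T^{-1}(1+d/T)^{k-1})=o(1)$. ∎

### B. Randomly Rotated Gaussian Vectors

For the converse, we hide a small system in randomly chosen directions. Once $T\gg\sqrt d$, its presence can be detected, so a comparison with pure noise is of no use. The next lemma compares two hidden systems directly.

Give each index $k\in\{1,\dots,r\}$ an integer *level* $\ell(k)$, with $\ell(1)=0$ and $\ell(k)\ge1$ for $k>1$. Let $y_1,\dots,y_r\in R^N$ be jointly Gaussian and centered, with covariance $I+D$. Denote the $N\times N$ blocks of $D$ by $D_{kl}$. Let $y_{r+1},\dots,y_d$ be standard Gaussian vectors, independent of each other and of the first $r$.

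Let $U$ be an independent, uniformly distributed orthogonal $d\times d$ matrix with $Ue_1=e_1$. Write $\mu_D$ for the law of $(\sum_jU_{ij}y_j)_{i\le d}$.

**Lemma 3:** Let $r\le d/2$ and $1\le n\le d$. Let $\Lambda$ be an $N\times N$ matrix with $0\le\Lambda\le2I$ and $\operatorname{tr}\Lambda\le n$. Suppose that

a) $-K\,I\otimes\Lambda\le D\le K\,I\otimes\Lambda$ and $I+D\ge I/K$, and likewise for $D'$;

b) $D_{kl}=D'_{kl}=0$ if $|\ell(k)-\ell(l)|>1$;

c) $D_{kl}=D'_{kl}$ if $\ell(k)+\ell(l)<m$.

Then the total variation distance satisfies

$$\|\mu_D-\mu_{D'}\|_{TV}\le c\,r^{c}\left[\sqrt n\,(n/d)^{m/2}+\sqrt{n/d}\right],$$

where $c$ depends only on $m$ and $K$.

The proof is in Appendix A. The bound does not involve $N$.

### C. The Minimax Error

For a $d$-dimensional system $(B,e_1)$, let $\bar P_B$ be the law of the stationary trajectory with matrix $UBU^\top$, averaged over $U$. All systems in this mixture have the same sensitivity.

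**Lemma 4:** Let $T=d^\alpha$ with $0<\alpha<m/(m+1)$, and let $q=\lceil\log^2d\rceil$. For each $d$, let $(A,v)$ and $(A',v')$ be $(m,q)$-matched systems of arbitrary dimensions. There are $d$-dimensional systems $(B,e_1)$ and $(B',e_1)$, with sensitivities $S+o(1)$ and $S'+o(1)$, such that

$$\|\bar P_B-\bar P_{B'}\|_{TV}\to0.$$

If $A$ and $A'$ have bounded dimensions, these systems may be taken orthogonally equivalent to $(A\oplus I,v\oplus0)$ and $(A'\oplus I,v'\oplus0)$.

*Proof:* *1) Levels.* Put $h=\lfloor m/2\rfloor$. Let $V_k$ be the span of the vectors $G_1\cdots G_jv$, $j\le k$, where the $G_i$ are generators, and let $V_{-1}=\{0\}$. Assign level $k$ to $V_k\ominus V_{k-1}$ for $k\le h$, and level $h+1$ to $V_h^\perp$. Generators map $V_k$ into $V_{k+1}$, and their set is closed under transposition. They are therefore block tridiagonal.

Do the same for the second system. Since $2h\le m$, matching shows that sending each of its spanning vectors to the corresponding vector of the first system defines an isometry $V_h'\to V_h$. This isometry preserves levels. A tridiagonal block between levels $k,l$ with $k+l<m$ has $k,l\le h$, and is determined by products of at most $k+l+1\le m$ generators. Such blocks therefore agree in the two systems.

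Expanding $e^{-Xt}$ shows that $C(t)$ is within $O(\gamma^q)$ of a combination of generators, uniformly in $t$. The coefficients do not depend on the system. Hence both block properties hold for $C(t)$ and $C'(t)$ up to $O(\gamma^q)$.

*2) Reduction of the dimension.* Let

$$H=\operatorname{span}\{X^a(X^\top)^bu:\ u\in V_h,\ 0\le a,b\le q\}.$$

Its dimension is at most a fixed power of $\log d$. If $A$ has bounded dimension, take instead the whole space. Let $Y$ be the compression of $X$ to $H$. Then $\|Y\|\le\gamma$, and $Y^a(Y^\top)^bu=X^a(X^\top)^bu$ for the indicated $a,b,u$.

In the power series of (3), the terms of total degree above $q$ contribute at most $\frac12\sum_{j>q}\gamma^j$. Replacing $X$ by $Y$ thus changes $C(t)u$ by $O(\gamma^q)|u|$ for all $u\in V_h$ and $t\in R$. Every block constrained in Step 1 has a side in $V_h$, so the approximate block properties persist. By the Neumann series, $S$ changes by $O(\gamma^q)$.

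Construct $Y'$ in the same way. Pad $Y$ and $Y'$ with zero blocks of level $h+1$ to a common size $r=d^{o(1)}$. Extend the isometry of Step 1, and choose coordinates adapted to the levels, with $v=e_1$. Set $B=(I+Y)\oplus I_{d-r}$, and define $B'$ likewise.

*3) Sampling.* Sample at $N=d^2$ points with spacing $\tau=T/(N-1)$. Compare the system $I+Y$, with state $y$, to the reference system $I$. By Girsanov's theorem, the relative entropy of the paths is that of the initial states plus $\frac T2E|Yy|^2$. For the samples, each transition contributes at least

$$\frac{E|(e^{-(I+Y)\tau}-e^{-\tau})y|^2}{1-e^{-2\tau}}\ge\frac\tau2E|Yy|^2-O(r\tau^2).$$

By the chain rule, the conditional relative entropy of the path given the samples is $O(rT\tau)=o(1)$.

Consequently, filling in the samples with bridges of the reference system reproduces the path law up to $o(1)$ in total variation. This operation is the same for $B$ and $B'$ and commutes with rotations. It is enough to compare the sampled mixtures.

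*4) Whitening.* Let $K_0$ and $K_1$ be the covariance matrices, at the sampling points, of scalar processes with spectral densities $(1+\omega^2)^{-1}$ and $(1+\omega^2)^{-3/2}$. Multiply the sample vector of each coordinate by $K_0^{-1/2}$. This commutes with $U$ and gives the setting of Lemma 3.

The spectral density of the system $I+Y$ satisfies

$$(1+\omega^2)\Phi(\omega)\ge(1+\gamma)^{-2}I,\qquad\|(1+\omega^2)\Phi(\omega)-I\|=O((1+\omega^2)^{-1/2}).$$

Thus a) holds with $\Lambda=K_0^{-1/2}K_1K_0^{-1/2}+I/N\le2I$.

To bound the trace, use the identity

$$z^\top K_0^{-1}z=2z_1^2+\frac{2}{1-e^{-2\tau}}\sum_{i<N}(z_{i+1}-e^{-\tau}z_i)^2.$$

If $z$ has covariance $K_1$, each square in the sum has expectation at most a constant times

$$\int\min\{1,\tau^2(1+\omega^2)\}(1+\omega^2)^{-3/2}d\omega=O(\tau^2\log(1/\tau)).$$

Hence $\operatorname{tr}\Lambda\le n$ with $n=O(T\log d)$. The identity also gives $\|K_0^{-1}\|=O(1/\tau)$.

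Conditions b) and c) therefore hold up to errors $O(N\gamma^q/\tau)$, which are smaller than every power of $1/d$. Make them exact by deleting the blocks in b) and copying the blocks in c) from $D$ to $D'$. This changes the Gaussian laws by $o(1)$ in total variation. It preserves a), with a larger $K$, because $\Lambda\ge I/N$. Lemma 3 now gives the bound

$$d^{o(1)}\left[(T^{m+1}/d^m)^{1/2}+(T/d)^{1/2}\right]+o(1)\to0.\qquad∎$$

**Theorem 1:** Fix $0<\gamma<1$ and an integer $m\ge1$.

1) If $1-1/m<\alpha<1-1/(m+1)$, then $\lim_{d\to\infty}R(d,d^\alpha)=\epsilon_m$. If $\alpha\ge1$, the limit is zero.

2) With $\rho=(\sqrt{4+\gamma^2}-2)/(\sqrt{4+\gamma^2}+2)$,

$$\frac{\gamma^2}{4+\gamma^2}\,\rho^{m-1}\le\epsilon_m\le\frac{\gamma^m}{1-\gamma}.\tag{9}$$

3) For fixed $m$, the lower bound in (9) has the correct order as $\gamma\to0$, namely $\epsilon_m\asymp\gamma^{2m}$.

*Proof:* 1) Choose a nearly optimal polynomial in (6), estimate it by Lemma 2, and truncate the result at $\pm1/(1-\gamma)$. This gives $\limsup R\le\epsilon_m$ whenever $\alpha>1-1/m$. For $\alpha\ge1$ every $m$ is allowed, and (8) applies.

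Conversely, apply Lemma 4 to the systems of Lemma 1, with $\kappa\to0$. If $S_B,S_{B'}$ are the resulting sensitivities, then $|\hat S-S_B|+|\hat S-S_{B'}|\ge|S_B-S_{B'}|$. Integrating against the minimum of the two mixtures gives

$$R(d,T)\ge\tfrac12|S_B-S_{B'}|\,(1-\|\bar P_B-\bar P_{B'}\|_{TV})\ge\epsilon_m-o(1).$$

2) The upper bound is (8). The lower bound follows from (13) in Section IV, which evaluates (6) on a subclass.

3) Since $\rho\sim\gamma^2/16$, it remains to show $\epsilon_m=O(\gamma^{2m})$. This is done in Appendix B. ∎

### D. Experiments on the System

Now start (1) in its stationary state for $\theta=0$. Let the observer apply any causal feedback input $\theta(t)$ with $|\theta(t)|\le\Delta\theta$. A *procedure* consists of an input rule and an estimate, neither depending on $A$. The amplitude $\Delta\theta$ may depend on $d$.

**Theorem 2:** Fix $0<\gamma<1$, and let $T=d^\alpha$ with $0<\alpha<1$. Procedures with $\sup_{(A,v)}E|\hat S-S|\to0$ exist if and only if $T(\Delta\theta)^2\to\infty$.

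*Proof:* *Sufficiency:* Use the constant input $\Delta\theta$ and the difference quotient $(T\Delta\theta)^{-1}\int_0^Tv^\top x\,dt$. Since $Ex(t)=\Delta\theta A^{-1}(I-e^{-At})v$, its bias is $O(1/T)$. By (4), its variance is $O(1/(T(\Delta\theta)^2))$.

*Necessity:* Suppose $T(\Delta\theta)^2\le K$ along a subsequence. Choose $m$ with $\alpha<m/(m+1)$, and take the two mixtures used in Theorem 1.

For a fixed system, let $P$ and $Q$ be the path laws without and with the input. Girsanov's theorem gives $E_Q(dP/dQ)^2\le e^K$. By the Cauchy–Schwarz inequality, $Q(\mathcal E)\ge e^{-K}P(\mathcal E)^2$ for every event $\mathcal E$. Jensen's inequality extends this to the mixtures.

Let $\mathcal E$ be the event that $\hat S$ is closer to $S_{B'}$ than to $S_B$. Then $\bar P_B(\mathcal E)+\bar P_{B'}(\mathcal E^c)\ge1-o(1)$. The maximal risk is therefore at least

$$\tfrac14|S_B-S_{B'}|\,[\bar Q_B(\mathcal E)+\bar Q_{B'}(\mathcal E^c)]\ge\tfrac14e^{-K}\epsilon_m-o(1).$$

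This is bounded away from zero by (9). ∎

### E. Discussion

The sample paths of (1) are affine in $\theta$, so the interchangeability condition of [1] holds. When $A$ is known, estimate 1 returns $S$ with no statistical error for the linear performance function. The errors above are thus caused entirely by ignorance of the dynamics.

Theorem 1 also identifies what the trajectory supplies. For the purpose of minimax estimation of $S$, a record in the $m$th interval is worth exactly the products (5) of degree at most $m$. By (9), a small fixed accuracy $\epsilon$ requires the exponent $1-\Theta(1/\log(1/\epsilon))$. An experiment of fixed amplitude reaches the same accuracy in a time independent of $d$.

## IV. AN EXAMPLE

Start from the cascade

$$dx_1=-x_1dt+dw_1,\qquad dx_2=(-x_2+zx_1)dt+dw_2,\qquad0\le z\le\gamma.$$

Its matrix and stationary covariance are

$$A_0=\begin{bmatrix}1&0\\-z&1\end{bmatrix},\qquad\Sigma=\frac14\begin{bmatrix}2&z\\z&2+z^2\end{bmatrix}.$$

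Reverse the direction of time. The reversed process is again of the form (1), with matrix

$$A_z=\Sigma A_0^\top\Sigma^{-1}=\Sigma^{-1}-A_0=I+\frac{z}{4+z^2}\begin{bmatrix}2\\z\end{bmatrix}\begin{bmatrix}z&-2\end{bmatrix}.$$

Here $\|A_z-I\|=z$ and $(A_z-I)^2=0$. For $t\ge0$, its correlation function is

$$C(t)=\Sigma e^{-A_0^\top t}=\frac{e^{-t}}4\begin{bmatrix}2&z(1+2t)\\z&2+z^2(1+t)\end{bmatrix},\tag{10}$$

whereas

$$(A_z^{-1})_{11}=\frac{4-z^2}{4+z^2}.\tag{11}$$

Time reversal leaves the correlations polynomial in $z$, but it puts a pole into the sensitivity.

Let $\mathcal C$ be the following class. In some unknown orthonormal coordinates, $A$ is a direct sum of blocks $A_z$, $0\le z\le\gamma$, and of scalar blocks $1$. The vector $v$ has no component along the second coordinate of any block $A_z$. Let $\nu$ be the probability measure on $[0,\gamma^2]$ that places the squared length of each block component of $v$ at $s=z^2$. Scalar blocks count as $s=0$. Every finitely supported $\nu$ occurs, and

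$$S=\int\frac{4-s}{4+s}\,d\nu(s).\tag{12}$$

By (10), the $(1,1)$ entry of a product of $k$ correlation matrices is a polynomial in $s$ of degree at most $k-1$. For $C(0)^k$ the degree is exactly $k-1$. On $\mathcal C$, the correlation polynomials of degree at most $m$ are therefore precisely the integrals $\int p\,d\nu$ with $\deg p\le m-1$.

Chebyshev's formula [13] states that, for $a>1$, the best uniform approximation of $1/(a-u)$ on $[-1,1]$ by polynomials of degree at most $j$ has error $(a-\sqrt{a^2-1})^j/(a^2-1)$. Substituting $s=\gamma^2(1-u)/2$ and $a=1+8/\gamma^2$ gives

$$\inf_{\deg p\le m-1}\ \max_{0\le s\le\gamma^2}\left|\frac{4-s}{4+s}-p(s)\right|=\frac{\gamma^2}{4+\gamma^2}\,\rho^{m-1}.\tag{13}$$

**Theorem 3:** Fix $0<\gamma<1$, and let $T=d^\alpha$ with $1-1/m<\alpha<1-1/(m+1)$. The minimax absolute error over the $d$-dimensional systems in $\mathcal C$ converges to $\gamma^2\rho^{m-1}/(4+\gamma^2)$.

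*Proof:* The upper bound follows from Lemma 2 and (13).

For the lower bound, apply the argument of Lemma 1 to the first $m-1$ moments of $\nu$. It gives two finitely supported measures with equal moments whose values (12) differ by twice (13), up to an arbitrarily small amount. The corresponding systems have fixed dimensions and are $(m,q)$-matched for every $q$. The class $\mathcal C$ is closed under rotations and under adding scalar blocks. The last assertion of Lemma 4 thus applies within $\mathcal C$, and the proof ends as for Theorem 1. ∎

In this class the error drops by the factor $\rho$ at each of the exponents $\frac12,\frac23,\frac34,\ldots$

For every system in $\mathcal C$, the output $v^\top x$ has correlation $e^{-|t|}/2$. It has exactly the law of the scalar system $dx=-x\,dt+dw$, for which [1] studied the derivative of $Ex^2$ with respect to the damping. To pose that problem here, replace the drift in (1) by $-(A+\theta vv^\top)x$ and take the performance $E(v^\top x)^2$.

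On $\mathcal C$ we have $v^\top e^{-At}v=e^{-t}[1-t(1-S)]$. Differentiating the Lyapunov equation at $\theta=0$ then gives the sensitivity

$$-2\int_0^\infty(v^\top e^{-At}v)(v^\top C(t)v)\,dt=-\frac{1+S}4.$$

Its limiting minimax error is therefore exactly one quarter of (13).

## V. CONCLUSION

For linear systems with $\|A-I\|\le\gamma<1$ and known white noise intensity, we have found the limiting minimax error of sensitivity estimates from a stationary trajectory of length $d^\alpha$. The result covers every $\alpha>0$ except the critical values $m/(m+1)$. The error stays positive for all $\alpha<1$. In that range, no feedback experiment improves on the convergence condition of the crude Monte Carlo estimate.

The behavior at the critical exponents remains open, as does a closed form for $\epsilon_m$ over the full class.

## APPENDIX

### A. Proof of Lemma 3

Write $p=d-r$ and $\delta=\sqrt{n/d}\le1$. The symbol $\lesssim$ allows a factor $cr^c$, with $c$ independent of $d,n,N,r$.

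Let $\Pi$ denote conditional expectation given the events that are invariant under all orthogonal mixings of $y_2,\dots,y_d$. Define the seminorm

$$[F]=\|\Pi(F-EF)\|_2.$$

Put $y=(y_1,\dots,y_r)$, $\Xi=(I+D)^{-1}$, and $\eta=\Xi y$. Then $y=\eta+D\eta$ and $E\eta y^\top=I$. Define

$$W=\frac1p\sum_{i>r}y_iy_i^\top-I,\qquad Z=\frac1p\sum_{u\le r}y_uy_u^\top,\qquad G=W+Z.$$

The matrix $G$ is invariant.

Call a deterministic matrix *admissible* if it equals $\Lambda^{1/2}\tilde L\Lambda^{1/2}$ with $\|\tilde L\|\lesssim1$. Products and transposes of admissible matrices are admissible. By a), so are the blocks of $D$ and of $I-\Xi=D-D\Xi D$.

A *form of length $j$* is

$$F=\eta_k^\top M\eta_l,\qquad M=L_0GL_1\cdots GL_j,$$

with all $L_i$ admissible. Its *level* is $\ell(k)+\ell(l)$. We will prove, for fixed integers $j\ge0$ and $s$, that

$$[F]\lesssim\sqrt n\,\delta^{j+s}+\delta\quad\text{if $F$ has length $j$ and level at least $s$.}\tag{14}$$

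*1) Moment bounds.* The sample covariance of $p$ independent $N(0,\Lambda)$ vectors differs from $\Lambda$, in operator norm and in any fixed moment norm, by at most a constant times $\sqrt{\|\Lambda\|\operatorname{tr}\Lambda/p}+\operatorname{tr}\Lambda/p$ [14]. Hence, in every fixed moment norm,

$$|\Lambda^{1/2}y_k|+|\Lambda^{1/2}\eta_k|\lesssim\sqrt n,\quad\|\Lambda^{1/2}W\Lambda^{1/2}\|\lesssim\delta,\quad\|\Lambda^{1/2}Z\Lambda^{1/2}\|\lesssim\delta^2.\tag{15}$$

We also use the Gaussian Poincaré inequality $\|f-Ef\|_4\le c\|\nabla f\|_4$, valid when the covariance is bounded in operator norm [15].

For fixed $L=\Lambda^{1/2}\tilde L\Lambda^{1/2}$, the gradient of $\operatorname{tr}(LG)$ with respect to $y_i$ is $(L+L^\top)y_i/p$. Therefore

$$|\nabla\operatorname{tr}(LG)|^2\le\frac1p\,\|\Lambda^{1/2}(I+G)\Lambda^{1/2}\|\ \|(\tilde L+\tilde L^\top)\Lambda^{1/2}\|_{HS}^2,\tag{16}$$

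where $HS$ denotes the Hilbert–Schmidt norm. The same holds with $W$ in place of $G$.

Differentiating an end vector of $F$ contributes $\lesssim\sqrt n\,\delta^j$. Differentiating a factor $G$ gives (16) with a rank-one $\tilde L$ of norm $\lesssim n\delta^{j-1}$. It contributes $\lesssim n\delta^{j-1}/\sqrt d=\sqrt n\,\delta^j$. Thus

$$\|F-EF\|_4\lesssim\sqrt n\,\delta^j.\tag{17}$$

For $\Theta=\operatorname{tr}(\Xi_{lk}M(I+W))$, each differentiation gives (16) with $\|\tilde L\|\lesssim1$. Since $\|\Lambda^{1/2}\|_{HS}\le\sqrt n$,

$$\|\Theta-E\Theta\|_2\lesssim\delta.\tag{18}$$

*2) Decay of means.* Put $a_u=\eta_k^\top My_u$ and $t=|\ell(k)-\ell(u)|$, where $u\le r$. We claim that

$$|Ea_u|\lesssim n\delta^{j+t},\qquad Ea_u=0\ \text{ if }t>j.\tag{19}$$

Expand each $G$ as $W+Z$. By (15), a term with $i$ factors $Z$ has size $\lesssim n\delta^{j+i}$.

Condition on $W$ and apply Wick's formula. Each pairing contains a chain from $\eta_k$ to $y_u$ passing through at most $i$ factors $y_{u'}y_{u'}^\top$. The first link preserves the index, because $E\eta y^\top=I$. Each of the at most $i$ further links changes the level by at most one, by b). The expectation therefore vanishes unless $i\ge t$. This proves (19).

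*3) Induction.* For $s\le0$, (14) follows from (17). Let $s\ge1$, and assume (14) for all smaller $s$ and all lengths. By transposing $F$ if necessary, assume $\ell(l)\ge1$, so that $l\ne1$.

For $i>r$, let $\mathcal R_i=y_i\cdot\nabla_{y_l}-y_l\cdot\nabla_{y_i}$. This field generates rotations that preserve Lebesgue measure and all invariant events. If $\varphi$ is the joint density, it follows that

$$\Pi(\mathcal R_if+f\,\mathcal R_i\log\varphi)=0$$

for every polynomial $f$. Here

$$\mathcal R_i\log\varphi=y_i^\top(D\eta)_l,\quad\mathcal R_i\eta_k=\Xi_{kl}y_i,\quad\mathcal R_iy_i=-y_l,\quad\mathcal R_iM=0.$$

Take $f=\eta_k^\top My_i$ and average over $i>r$. Using $y_l=\eta_l+(D\eta)_l$ and $W=G-Z$, we obtain

$$\Pi F=\Pi\Big(\Theta+\eta_k^\top MG(D\eta)_l-\frac1p\sum_{u\le r}a_ub_u\Big),\qquad b_u=y_u^\top(D\eta)_l.\tag{20}$$

The first term has seminorm $\lesssim\delta$ by (18). By b), the second is a sum of forms of length $j+1$ and level at least $s-1$. The induction hypothesis gives the required bound for it.

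For the last term, note that $y_u=\eta_u+(D\eta)_u$. Hence $a_u$ is a sum of forms of length $j$ and level at least $\ell(k)+\ell(u)-1$. Likewise, $b_u$ is a sum of forms of length $0$ and level at least $\ell(u)+\ell(l)-2$. We have

$$[a_ub_u]\le|Eb_u|\,[a_u]+|Ea_u|\,[b_u]+\|a_u-Ea_u\|_4\|b_u-Eb_u\|_4.$$

After division by $p$, the three terms are bounded as follows.

- The mean $Eb_u=\operatorname{tr}D_{lu}$ is $\lesssim n$ in absolute value, and vanishes unless $\ell(u)\ge\ell(l)-1$. In that case the forms in $a_u$ have level at least $s-2$. The contribution is $\lesssim\delta^2(\sqrt n\,\delta^{j+s-2}+\delta)$.
- The forms in $b_u$ have level at least $s-t-2$. By (19), the contribution is $\lesssim\delta^{j+t+2}(\sqrt n\,\delta^{s-t-2}+\delta)$.
- By (17), the third term contributes $\lesssim\delta^2$.

Each is $\lesssim\sqrt n\,\delta^{j+s}+\delta$. This proves (14).

*4) Interpolation.* Conditions a) and b) hold along $D_\lambda=(1-\lambda)D+\lambda D'$. With $\eta$ formed from $D_\lambda$, the derivative of the log density is $F_*-E_\lambda F_*$, where $F_*=\frac12\eta^\top(D'-D)\eta$. By c), $F_*$ is a sum of forms of length $0$ and level at least $m$.

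The probability of any event under $\mu_{D_\lambda}$ equals $E_\lambda\psi$, where $\psi\in[0,1]$ is its indicator averaged over $U$. Since $\psi$ is invariant,

$$\Big|\frac d{d\lambda}E_\lambda\psi\Big|=|E_\lambda\,\psi\,\Pi(F_*-E_\lambda F_*)|\le[F_*]\lesssim\sqrt n\,\delta^m+\delta.$$

Integration over $0\le\lambda\le1$ completes the proof. ∎

### B. Proof of $\epsilon_m=O(\gamma^{2m})$

We allow complex coefficients in $\mathcal P_m$ and take real parts at the end. Then $\Phi(\omega)\in\mathcal P_1$, being the Fourier transform of $C$.

Let $\mathcal Z$ be the span of $I$, $A^\top A$, and $A^\top-A$. We have $\Phi(\omega)^{-1}=A^\top A+i\omega(A^\top-A)+\omega^2I$. For $\omega\ne\omega'$, the space $\mathcal Z$ is therefore also spanned by $I$, $\Phi(\omega)^{-1}$, and $\Phi(\omega')^{-1}$. Hence, for $Z\in\mathcal Z$, the product $\Phi(\omega)Z\Phi(\omega')$ is a combination of $\Phi(\omega)$, $\Phi(\omega')$, and $\Phi(\omega)\Phi(\omega')$.

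By induction, $\Phi(\omega_1)Z_1\Phi(\omega_2)\cdots Z_{k-1}\Phi(\omega_k)\in\mathcal P_k$ for distinct frequencies and $Z_i\in\mathcal Z$. Continuity extends this to all frequencies. By Fourier inversion and differentiation, each $\Phi(\omega_i)$ may be replaced by a generator (7). Thus a factor from $\mathcal Z$ placed between two generators does not raise the degree.

As power series in $X$ and $X^\top$, both $2X\Sigma$ and $X+\frac12X^\top X\in\mathcal Z$ equal $X$ plus terms of higher order. Take a monomial in $X,X^\top$ of length at most $2m-1$. Replace its letters in odd positions, and its last letter, by $2X\Sigma$ or its transpose. Replace the other letters by $X+\frac12X^\top X$ or its transpose. The result lies in $\mathcal P_m$ and differs from the monomial only in higher order terms.

Starting from $A^{-1}=\sum_j(-X)^j$, we can therefore remove all terms of order below $2m$ by finitely many subtractions of elements of $\mathcal P_m$. The coefficients do not depend on $\gamma$. By (3), the remaining series converges absolutely for $\|X\|\le\frac12$. Its norm is at most $c_m\gamma^{2m}$ when $\gamma\le\frac12$. ∎
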